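# Randomly Initialized Gradient Descent Solves Regularized or Nearly Balanced Matrix Factorization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The strict saddles of matrix factorization on the balanced manifold $\mathcal M_0$ are known to have uniformly negative curvature. In general, such a bound does not limit the time that gradient descent spends near saddles. We prove a polynomial time bound for every target matrix and every factorization dimension. For a constant, inverse-polynomial step size, the volume of the initial points that have not yet reached accuracy $\varepsilon$ decays exponentially, at an inverse-polynomial rate. With weight decay or a balancing penalty, this holds on any ball. With no regularizer, it holds on the part of the ball where the imbalance is inverse-polynomially small. The polynomials depend on the dimensions, the norm of the target, the radius, $1/\varepsilon$, the regularization strength and, in the first case, its inverse. No injected noise, small initialization or spectral gap is needed.

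## 1 Introduction

Matrix factorization (MF) is the basic example of a nonconvex problem with a benign landscape. Every critical point is a global minimum or a strict saddle [Baldi and Hornik, 1989]. Valavi et al. [2020] sharpened this on the invariant manifold $\mathcal M_0=\{(W,S):W^TW=SS^T\}$, where they bounded the least Hessian eigenvalue below zero uniformly over all strict saddles. They anticipated that the bound would lead to fast escape, and that behavior on $\mathcal M_0$ would persist nearby.

Neither conclusion follows from the landscape alone. Gradient descent avoids strict saddles almost surely [Lee et al., 2016], but it can take exponential time even when they are uniformly strict [Du et al., 2017]. A passage near one saddle can squeeze the distribution of the iterates onto the stable manifold of the next. MF has long chains of saddles, so this effect has to be excluded.

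Earlier polynomial bounds avoid the issue in several ways. One can inject noise [Jin et al., 2017, Ge et al., 2017]. One can start very close to the origin [Du et al., 2018, Ye and Du, 2021, Jiang et al., 2023], or use alternating steps from a start built from the data [Ward and Kolda, 2023]. When the width is at least the smaller dimension of the target, a suitable imbalance keeps the trajectory away from all saddles [Min et al., 2021, Zhang and Peyré, 2026]. Saddles can also be avoided altogether for the matrix square root [Jain et al., 2017].

Less is known for large starts at low rank. Chen et al. [2023] treat the symmetric problem, with a bound that involves the times taken to leave the saddles. Gradient flow on $\mathcal M_0$ has a closed form, as does the flow with scalar imbalance [Yan et al., 1994, Fukumizu, 1998, Tarmoun et al., 2021]. However, a direct comparison with that solution tolerates an inverse-polynomial step size or imbalance only for logarithmic time.

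This paper bounds the running time of plain gradient descent, at any rank and from a random start of any scale, under either of two conditions:

- the objective includes weight decay or the usual balancing penalty, of at least inverse-polynomial strength;
- the initial imbalance is inverse-polynomially small, in which case no regularizer is needed.

The time is polynomial in the dimensions, the scale of the start and the data, the regularization parameters and $1/\varepsilon$. It is only logarithmic in the maximum of the initial density. Thus one exponentially small random perturbation of an adversarial start suffices. To our knowledge, no earlier bound for unperturbed gradient descent covers this range. The exponents are large and we have not optimized them. The unregularized problem with large imbalance is not covered.

The proof has three parts: (1) redundant coordinates in which the linearized iteration splits in the same way at all points near $\mathcal M_0$, after a burn-in; (2) a proof that the law of the iterates stays smooth along the expanding part of this splitting; and (3) an integration by parts that turns negative curvature into a Polyak–Łojasiewicz inequality on average. Part (2) adapts the graph transform [Hirsch et al., 1977] and the regularity of densities along expanding directions [Lasota and Yorke, 1973, Pesin and Sinai, 1982].

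## 2 Preliminaries

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Linear maps between matrix spaces carry the operator norm. We write $\operatorname{sym}K=\frac12(K+K^T)$, $\operatorname{skew}K=\frac12(K-K^T)$ and $x_+=\max\{x,0\}$. Lebesgue measure is denoted by $\operatorname{vol}$.

### 2.1 Regularized Matrix Factorization

Fix $X\in\mathbb R^{m\times n}$, $k\ge1$ and $\lambda,\mu\ge0$. For $W\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$, let

$$J(W,S)=\tfrac12\|X-WS\|^2+\tfrac\lambda2\big(\|W\|^2+\|S\|^2\big)+\tfrac\mu8\|W^TW-SS^T\|^2,\tag{1}$$

and let $J^*=\min J$. The unregularized problem is the case $\lambda=\mu=0$.

As in Tu et al. [2016], we stack the factors. Put $d=m+n$ and

$$Z=\begin{bmatrix}W\\S^T\end{bmatrix},\qquad A=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}-\lambda I,\qquad \Gamma=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}.$$

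Let $G=Z^TZ$, and let $C=Z^T\Gamma Z=W^TW-SS^T$ be the imbalance. Since $\|G\|^2=\|C\|^2+4\|WS\|^2$,

$$J=\hat J+\tfrac{\mu-1}8\|C\|^2,\qquad \hat J=\tfrac12\|X\|^2-\tfrac12\langle A,ZZ^T\rangle+\tfrac18\|ZZ^T\|^2.\tag{2}$$

Replacing $(W,S)$ by a balanced factorization of $WS$ does not increase $J$. Hence $\hat J^*:=\min\hat J\le J^*$.

With $\nu=(1-\mu)/2$, the negative gradients of $\hat J$ and $J$ are

$$\hat f=AZ-\tfrac12ZG,\qquad f=\hat f+\nu\Gamma ZC.$$

The negative Hessian map of $\hat J$ is the self-adjoint map

$$\mathcal H[\Delta]=A\Delta-\tfrac12\Delta G-Z\operatorname{sym}(Z^T\Delta).\tag{3}$$

With $DC[\Delta]=2\operatorname{sym}(Z^T\Gamma\Delta)$, we have

$$Df[\Delta]=\mathcal H[\Delta]+\nu\Gamma\Delta C+\nu\Gamma Z\,DC[\Delta].\tag{4}$$

Gradient descent is the iteration $Z_{t+1}=\Phi(Z_t)$, where $\Phi(Z)=Z+\eta f(Z)$. We write $f_t=f(Z_t)$ and $C_t=C(Z_t)$.

On symmetric $k\times k$ matrices, define the positive semidefinite map $\mathcal B\Theta=2\lambda\Theta+\mu\operatorname{sym}(G\Theta)$. The identity $\Gamma A\Gamma=-A-2\lambda I$ gives

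$$DC[f]=-\mathcal BC,\qquad C(\Phi(Z))=C-\eta\mathcal BC+\eta^2f^T\Gamma f.\tag{5}$$

The first equation contains the conservation law of Arora et al. [2018] and Du et al. [2018]. It also contains the known decay of $C$ under weight decay [Kobayashi et al., 2024].

### 2.2 Size Conventions

Throughout,

$$\rho\ge\max\{2,\,m,\,n,\,k,\,\|X\|,\,\lambda,\,\mu,\,1/\varepsilon\}.\tag{6}$$

For a sufficiently large absolute constant $c_0$, we take

$$\omega=\rho^{-c_0},\qquad \zeta=\omega^5,\qquad 0<\eta\le\zeta^8.$$

The notations $a\lesssim b$ and $O(b)$ hide a factor $\rho^c$, where $c$ is absolute and **does not depend on $c_0$**. So any $O(\omega)$ quantity can be made small by increasing $c_0$. We do this finitely many times.

The letter $P$ denotes a bound $\rho^c$ whose exponent may depend on $c_0$. It may change from line to line. None of these exponents depends on $\eta$ or $t$.

## 3 Convergence Analysis

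We first show that the iterates enter a region near $\mathcal M_0$ and stay there. We then study the curvature and the linearized iteration in that region. Finally, we use both to bound the volume of slow initial points.

### 3.1 The Approach to $\mathcal M_0$

**Lemma 3.1.** *There is $r_0\lesssim1$ such that, if $\|Z_0\|\le2\rho$, then for all $t$:*

$$\|Z_t\|\le r_0,\qquad \|C_t\|\le\|C_0\|+2\eta J(Z_0),$$

$$J(Z_{t+1})\le J(Z_t)-\tfrac\eta2\|f_t\|^2,\qquad \|f_{t+1}\|\le2\|f_t\|.$$

*Proof.* Suppose $J(Z)\le J(Z_0)$ and $\|C(Z)\|\le\|C_0\|+2J(Z_0)$. Then $\|Z\|^2\le\sqrt k\,(\|C\|+2\|WS\|)\lesssim1$. Let $r_0\ge2\rho$ bound the norm of all such $Z$.

On the ball of radius $r_0+1$, our step size makes $\eta\|f\|$, $\eta\|Df\|$ and $\eta\|\mathcal B\|$ at most $\frac12$. If $Z_0,\dots,Z_t$ have norm at most $r_0$, the last two claims therefore hold up to step $t$. It follows that $\sum_{s\le t}\eta\|f_s\|^2\le2J(Z_0)$. Now (5) gives the bound on $C_{t+1}$, and hence $\|Z_{t+1}\|\le r_0$. ∎

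Let $\Pi_{\le b}$ be the spectral projector of $A$ for the eigenvalues at most $b$. Define

$$\mathcal R=\big\{Z:\ \|Z\|\le r_0,\ \ \|C\|\le\zeta,\ \ \|\Pi_{\le b}Z\|_2^2\le2b+\zeta\ \text{ for all }b\ge0\big\}.$$

We consider initial points in an open set $\mathcal D$, in two cases:

- **(a)** $\lambda+\mu\ge1/\rho$, and $\mathcal D=\{\|Z\|<2\rho\}$.
- **(b)** $\lambda,\mu\ge0$ are subject only to (6), and $\mathcal D=\{\|Z\|<2\rho,\ \|C\|<\zeta^3/2\}$.

**Lemma 3.2.** *If $Z_0\in\mathcal D$, then $Z_t\in\mathcal R$ for all $t\ge t_1:=\lceil\zeta^{-9}/\eta\rceil$.*

*Proof.* We first show that $\|C_t\|\le\zeta^3$ once $\eta t\ge\zeta^{-8}$. In case (b), this follows from Lemma 3.1.

In case (a), let $x=\|C\|$. Since $G\pm C\succeq0$, working in an eigenbasis of $C$ gives $\operatorname{tr}(GC^2)\ge x^3/\sqrt k$. Also $\|C-\eta\mathcal BC\|^2\le x^2-\eta\langle C,\mathcal BC\rangle$. By (5), the next value of $x$ is at most

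$$x-\eta\big(\lambda x+\mu x^2/(2\sqrt k)\big)+O(\eta^2).$$

If $x\ge\zeta^3/2$, this is at most $x-\eta\zeta^7$. Otherwise it is at most $\zeta^3$. This proves the claim.

Now fix $0\le b\le r_0^2$, since larger $b$ are trivial. Put $Z_b=\Pi_{\le b}Z$, $R_b=Z_bZ_b^T$ and $r=\|R_b\|_2$. Since $G\succeq Z_b^TZ_b$, we have $Z_bGZ_b^T\succeq R_b^2$. Once $\|C\|\le\zeta^3$, one step therefore gives

$$R_b^+\preceq(I+\eta A)(R_b-\eta R_b^2)(I+\eta A)+O(\eta\zeta^3)I.$$

On the range of $\Pi_{\le b}$, the matrix $I+\eta A$ has norm at most $1+\eta b$. Hence

$$r^+\le r+\eta r(2b-r)+\eta\zeta^2/8.$$

If $r\ge2b+\zeta/2$, then $r^+\le r-\eta\zeta^2/8$. Otherwise $r^+\le2b+\zeta$. A further time $O(\zeta^{-2})$ thus suffices for all $b$. ∎

### 3.2 A Uniform Curvature Bound

The next lemma plays the role of Theorem 3.4 of Valavi et al. [2020]. It applies to approximate critical points, and it uses suboptimality in place of the separation of singular values.

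**Lemma 3.3.** *There is $\kappa_0\in(0,1)$ with $1/\kappa_0\lesssim1$ such that the following holds. If $\|Z\|\le r_0$, $\|\hat f\|\le\kappa_0^2$ and $\hat J(Z)-\hat J^*\ge\varepsilon/4$, then $\mathcal H$ has an eigenvalue at least $3\kappa_0$.*

*Proof.* Put $R=ZZ^T$ and $Q=A-\frac12R$, so that $\hat f=QZ$. Let $\theta=\lambda_{\max}(Q)$ and $\beta=\frac12\lambda_{\min}(G)$. For any $Z'\in\mathbb R^{d\times k}$ and $R'=Z'Z'^T$,

$$\hat J(Z)-\hat J(Z')=\tfrac12\langle Q,R'-R\rangle-\tfrac18\|R'-R\|^2.\tag{7}$$

If $\beta>0$, let $\Pi$ project onto the range of $Z$. By the Eckart–Young theorem, $R$ is a best rank-$k$ approximation of $R+2\beta(I-\Pi)$. Comparing it with $R'$ gives

$$4\beta\langle I-\Pi,R'\rangle\le\|R'-R\|^2.\tag{8}$$

Take $Z'$ to minimize $\hat J$. Then $\hat J(Z')\le\hat J(0)$ gives $\operatorname{tr}R'\lesssim1$. Also $|\langle Q,R\rangle|=|\langle\hat f,Z\rangle|\lesssim\kappa_0$. We claim that

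$$\hat J(Z)-\hat J^*\lesssim(\theta-\beta)_++\kappa_0,$$

with a hidden factor independent of $\kappa_0$.

If $\beta\le\kappa_0$, this follows from (7) and $Q\preceq\theta I$. If $\beta>\kappa_0$, then $\|Q\Pi\|_2\le\|\hat f\|/\sqrt{2\beta}\le\kappa_0$. Thus

$$Q\preceq\beta(I-\Pi)+\big((\theta-\beta)_++2\kappa_0\big)I,$$

and the claim follows from (7) and (8).

For $\kappa_0$ a sufficiently high power of $1/\rho$, the claim forces $\theta-\beta\ge4\kappa_0$. Let $u$ be a top unit eigenvector of $Q$, and let $v$ be a bottom unit eigenvector of $G$. Then $\|Z^Tu\|\le\|\hat f\|/\theta\le\kappa_0$. By (3),

$$\langle\mathcal H[uv^T],uv^T\rangle=\theta-\beta-\tfrac12(u^TZv)^2\ge3\kappa_0.\qquad∎$$

### 3.3 Coordinates for the Linearized Iteration

The number of unstable directions varies from saddle to saddle. We obtain a splitting of fixed dimension by giving each tangent vector more coordinates than it needs.

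We work in an orthonormal eigenbasis of $A$, so that $A=\operatorname{diag}(a_1,\dots,a_d)$. Let $z_j$ be the $j$-th row of $Z$. Put $a_0=0$ and $\gamma=\kappa_0/(20(d+1)^2)$. There are at most $(d+1)^2$ differences $a_i-a_j$, so we can choose $\kappa\in[\kappa_0/2,\kappa_0]$ with

$$|a_i-a_j-\kappa|\ge4\gamma\qquad\text{for all }0\le i,j\le d.\tag{9}$$

In particular, $\kappa\ge4\gamma$. Let $I_+=\{i:a_i>\kappa\}$, and let $\Pi_+$ keep the rows in $I_+$. For $i\in I_+$, define

$$I_i=\{j\ge1:a_i-a_j>\kappa\},\qquad G_i=\sum_{j\in I_i}z_j^Tz_j.$$

Let $\pi$ keep the entries $(i,j)$ of a $d\times d$ matrix with $i\in I_+$ and $j\notin I_i$, and set the others to zero.

A *coordinate vector* is a tuple $\xi=(H,h,N,\Sigma,\Omega,\Theta)$ in which:

- $H,h\in\mathbb R^{d\times k}$ satisfy $\Pi_+H=H$ and $\Pi_+h=0$;
- $N\in\mathbb R^{d\times d}$ satisfies $\pi N=N$;
- $\Sigma,\Theta\in\mathbb R^{k\times k}$ are symmetric, and $\Omega\in\mathbb R^{k\times k}$ is skew.

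With $K=\Sigma+\Omega$, it represents the tangent vector

$$Y_Z\xi=H+h+NZ+ZK.$$

We call $\xi$ *consistent at $Z$* if $\Theta=DC[Y_Z\xi]$. We use the Euclidean norm

$$|\xi|^2=\omega^{-2}\|\Theta\|^2+\|H\|^2+\|h\|^2+\omega^2\|N\|^2+\omega^4\|\Sigma\|^2+\omega^6\|\Omega\|^2.$$

Write the coordinate space as $\mathcal U\oplus\mathcal S$, where $\mathcal U$ holds $H$ and $\mathcal S$ holds the other five components. On $\mathcal R$, we have $\|Y_Z\|\lesssim\omega^{-3}$.

Define the linear map $M^0\xi=(H',h',N',\Sigma',\Omega',\Theta')$ by

$$\begin{aligned}
H_i'&=a_iH_i-\tfrac12H_iG_i\quad(i\in I_+), & \Sigma'&=-\operatorname{sym}(\Sigma G)-\operatorname{sym}\big(Z^T(H+h+NZ)\big),\\
h'&=Ah-\tfrac12hG, & \Omega'&=-\operatorname{skew}(\Sigma G),\\
N'&=AN-NA-\tfrac12\pi(HZ^T), & \Theta'&=-\mathcal B\Theta.
\end{aligned}$$

Direct expansion gives

$$\begin{aligned}
AH-\tfrac12HG&=H'-\tfrac12\pi(HZ^T)Z,\\
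ANZ-\tfrac12NZG&=(AN-NA)Z+N\hat f,\\
\mathcal H[ZK]&=\hat fK-Z\Sigma G.
\end{aligned}$$

Together with (3), these yield the key identity

$$\mathcal H[Y_Z\xi]=Y_ZM^0\xi+N\hat f+\hat fK.\tag{10}$$

**Lemma 3.4.** *There is a linear map $M(Z)$ on $\mathcal U\oplus\mathcal S$, polynomial in $Z$, with the following properties for $Z\in\mathcal R$.*

*(a) If $\xi$ is consistent at $Z$, then $\xi^+=(I+\eta M)\xi$ is consistent at $\Phi(Z)$, and $Y_{\Phi(Z)}\xi^+=D\Phi[Y_Z\xi]$.*

*(b) $M=\operatorname{diag}(M_u,M_s)+E$, where $M_u,M_s$ are self-adjoint with norm $O(1)$, and*

$$M_u\succeq(\kappa+3\gamma)I,\qquad M_s\preceq(\kappa-4\gamma)I,\qquad\|E\|\le\gamma/2.$$

*(c) $\|DM(Z)\|\le P$.*

*Proof.* (a) Put $\Delta=Y_Z\xi$ and

$$\begin{aligned}
e&=\nu\Gamma Z\Theta+\nu(\Gamma\Delta C-N\Gamma ZC-\Gamma ZCK)-\eta(N'f+fK'),\\
e_\Theta&=-\mu\operatorname{sym}(DG[\Delta]\,C)+2\eta\operatorname{sym}(f^T\Gamma\,Df[\Delta]),
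\end{aligned}$$

where $K'=\Sigma'+\Omega'$. Define

$$M\xi=M^0\xi+\big(\Pi_+e,\ (I-\Pi_+)e,\ 0,\ 0,\ 0,\ e_\Theta\big).$$

Substituting $\Phi(Z)=Z+\eta f$ gives

$$Y_{\Phi(Z)}\xi^+=\Delta+\eta\big(Y_ZM^0\xi+Nf+fK+e\big)+\eta^2(N'f+fK').$$

For consistent $\xi$, this equals $\Delta+\eta Df[\Delta]$ by (4) and (10). Differentiating the second equation of (5) along $\Delta$ gives $\Theta+\eta(\Theta'+e_\Theta)$. This is the last component of $\xi^+$, so $\xi^+$ is consistent.

(b) Let $M_u$ and $M_s$ consist of the terms of $M^0$ that send each of the six components to itself. These terms are self-adjoint.

For $i\in I_+$, let $b_i=\max(\{0\}\cup\{a_j:j\in I_i\})$. By (9), $a_i-b_i\ge\kappa+4\gamma$. Since $Z\in\mathcal R$, we have $\|G_i\|_2\le2b_i+\zeta$. This gives the bound on $M_u$.

By (9), the blocks of $h$ and $N$ have eigenvalues at most $\kappa-4\gamma$. The blocks of $\Sigma$, $\Omega$ and $\Theta$ are negative semidefinite. This gives the bound on $M_s$.

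The remaining terms of $M^0$, and the term $\nu\Gamma Z\Theta$, act strictly from left to right in the order

$$\Theta,\quad(H,h),\quad N,\quad\Sigma,\quad\Omega.$$

The weights make them $O(\omega)$. Every other term contains a factor $C$ or $\eta$, so it is $O(\omega^{-4}\zeta)=O(\omega)$. Thus $\|E\|\le\gamma/2$.

(c) The entries of $M$ are polynomials of bounded degree with coefficients at most $P$. ∎

Call a linear map $T:\mathcal U\to\mathcal S$ *admissible at $Z$* if $\|T\|\le1$ and $(H,TH)$ is consistent at $Z$ for every $H$. It defines a map $V:\mathcal U\to\mathbb R^{d\times k}$ by

$$VH=Y_Z(H,TH).$$

This map need not be injective. We show that it nevertheless detects negative curvature.

Fix a smooth $q:\mathbb R\to[0,1]$ with $q=0$ on $(-\infty,2\kappa]$, $q=1$ on $[3\kappa,\infty)$ and $|q'|\le2/\kappa$. Let $p(\theta)=q(\theta)/\theta$, with $p(0)=0$. The derivative of a matrix function is given by its divided differences [Bhatia, 1997, Theorem V.3.3]. Hence $p(\mathcal H)$ is continuously differentiable in $Z$, and both it and its derivative are $O(1)$ on $\mathcal R$.

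**Lemma 3.5.** *Let $Z\in\mathcal R$ with $J(Z)>J^*+\varepsilon/2$, and let $T$ be admissible at $Z$. Then, with the trace taken on $\mathcal U$,*

$$\operatorname{tr}\big(\Pi_+\,p(\mathcal H)\,Df\,V\big)\ge\tfrac12-P\|f\|.$$

*Proof.* The trace has absolute value at most $P$. So we may assume $\|f\|\le\zeta$, and then $\|\hat f\|\lesssim\zeta$.

Let $v$ be a unit eigenvector of $\mathcal H$ with eigenvalue $\theta\ge2\kappa$. For $\xi\in\mathcal S$, (10) gives

$$|\langle v,Y_Z(\theta I-M^0)\xi\rangle|=|\langle v,N\hat f+\hat fK\rangle|\lesssim\omega^{-3}\zeta|\xi|=\omega^2|\xi|.$$

The map $M^0$ preserves $\mathcal S$, where it equals $M_s+O(\omega)$. So $\theta I-M^0$ has an inverse on $\mathcal S$ of norm at most $1/\kappa$. It follows that

$$|\langle v,Y_Z\xi\rangle|\lesssim\omega^2|\xi|\qquad\text{for all }\xi\in\mathcal S.$$

Taking $\xi$ with only an $h$ component shows that $\|v-\Pi_+v\|\lesssim\omega^2$. Therefore

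$$\langle v,V\Pi_+v\rangle=\|\Pi_+v\|^2+\langle v,Y_Z(0,T\Pi_+v)\rangle\ge\tfrac34.$$

By (2), $\hat J(Z)-\hat J^*\ge\varepsilon/4$. Lemma 3.3 then gives an eigenvalue at which $q=1$. Summing over an orthonormal eigenbasis of $\mathcal H$,

$$\operatorname{tr}\big(\Pi_+q(\mathcal H)V\big)=\sum_vq(\theta_v)\langle v,V\Pi_+v\rangle\ge\tfrac34.$$

Finally, admissibility gives $\|DC[VH]\|\le\omega\|H\|$. By (4), $Df\,V=\mathcal HV+O(\omega)$. Since $p(\mathcal H)\mathcal H=q(\mathcal H)$, the required trace is at least $\frac34-O(\omega)\ge\frac12$. ∎

### 3.4 Smoothness Along the Expanding Directions

We now regard every quantity as a function of the initial point $x\in\mathcal D$, with $Z_t=\Phi^t(x)$.

At step $t_1$, let $T_{t_1}H$ have $\Theta=2\operatorname{sym}(Z_{t_1}^T\Gamma H)$ and all other components zero. For $t\ge t_1$, define $\Lambda_t:\mathcal U\to\mathcal U$ and $T_{t+1}$ by the graph transform

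$$\big(I+\eta M(Z_t)\big)\begin{bmatrix}I\\T_t\end{bmatrix}=\begin{bmatrix}I\\T_{t+1}\end{bmatrix}\Lambda_t.\tag{11}$$

Let $V_tH=Y_{Z_t}(H,T_tH)$.

**Lemma 3.6.** *For $t\ge t_1$, the map $T_t$ is well defined, smooth in $x$, and admissible at $Z_t$. Moreover,*

$$\|\Lambda_t^{-1}\|\le(1+\eta\kappa)^{-1},\qquad D\Phi(Z_t)V_t=V_{t+1}\Lambda_t.$$

*Viewed as a function of $(Z_t,T_t)$, the map $T_{t+1}$ has partial derivatives of norm at most $\eta P$ and $1$, respectively. Both partial derivatives of $\Lambda_t^{-1}$ have norm at most $\eta P$.*

*Proof.* The matrix $\Gamma$ sends the eigenspace of $A$ for $a$ to the eigenspace for $-a-2\lambda$. Hence $\Gamma H=\Pi_{\le0}\Gamma H$ for $H\in\mathcal U$. Since $Z_{t_1}\in\mathcal R$, the initial $\Theta$ has norm at most $2\sqrt\zeta\|H\|\le\omega\|H\|$. So $T_{t_1}$ is admissible.

Suppose $T_t$ is admissible. By Lemma 3.4(b), the least singular value of $\Lambda_t$ is at least $1+\eta(\kappa+2\gamma)$. The lower block on the left of (11) has norm at most $1+\eta(\kappa-3\gamma)$. Thus $T_{t+1}$ is well defined and $\|T_{t+1}\|\le1$. Lemma 3.4(a) gives consistency and the identity for $V_{t+1}$.

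Write $E_{us}$ and $E_{ss}$ for the blocks of $E$ that act on $\mathcal S$. A variation $\dot T$ of $T_t$ changes $T_{t+1}$ by

$$\big(I+\eta M_s+\eta E_{ss}-\eta T_{t+1}E_{us}\big)\,\dot T\,\Lambda_t^{-1},$$

which has norm at most $\|\dot T\|$. The other three partial derivatives each carry a factor $\eta$, and their bounds follow from Lemma 3.4(b),(c). ∎

Each $D\Phi(Z_t)$ is invertible, because $\eta\|Df\|\le\frac12$. We pull $V_t$ back to the initial point by setting $\Xi_t=(D\Phi^t(x))^{-1}V_t$. Lemma 3.6 gives

$$\Xi_{t+1}=\Xi_t\Lambda_t^{-1}.$$

For a function $F$ of $x$, write $\partial_tF=DF\circ\Xi_t$. In particular, $\partial_tZ_t=V_t$, which has norm at most $P$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. In case (a), let $\psi(x)=\chi(\|x\|^2/\rho^2)$. In case (b), multiply this by $\chi(16\|C(x)\|^2/\zeta^6)$. Then $\psi$ has compact support in $\mathcal D$, and $\|\nabla\psi\|\le P$.

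For constant $H\in\mathcal U$, put $w_t[H]=\operatorname{div}(\psi\,\Xi_tH)$. At each $x$, this is a linear functional of $H$. For every $C^1$ map $\varphi:\mathcal D\to\mathcal U$, the product rule gives

$$\operatorname{div}(\psi\,\Xi_t\varphi)=w_t[\varphi]+\psi\operatorname{tr}(\partial_t\varphi).\tag{12}$$

Thus $w_t$ measures the roughness of the transported density along $V_t$. The next lemma shows that this roughness does not accumulate from one saddle to the next.

**Lemma 3.7.** *For all $t\ge t_1$ and $x\in\mathcal D$,*

$$\|w_t\|\le P\psi+e^P(1+\eta\kappa)^{-(t-t_1)}.$$

*Proof.* Let $s_t=\|\partial_tT_t\|$. Since $T_{t_1}$ is linear in $Z_{t_1}$, we have $s_{t_1}\le P$. Lemma 3.6 and the relation $\partial_{t+1}F=\partial_tF\circ\Lambda_t^{-1}$ give

$$s_{t+1}\le\frac{s_t+\eta P}{1+\eta\kappa}.$$

Hence $s_t\le P$ uniformly in $t$, and so $\|\partial_t\Lambda_t^{-1}\|\le\eta P$.

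Applying (12) with $\varphi=\Lambda_t^{-1}H$ gives

$$\|w_{t+1}\|\le(1+\eta\kappa)^{-1}\|w_t\|+\eta P\psi.$$

It remains to bound $w_{t_1}$. At every step, $\|(D\Phi)^{\pm1}\|\le1+\eta P$ and $\|D^2\Phi\|\le\eta P$. Since $\eta t_1\le P$, the chain rule bounds $(D\Phi^{t_1})^{-1}$ and $D^2\Phi^{t_1}$ by $e^P$. As $V_{t_1}H=H$, this gives $\|w_{t_1}\|\le e^P$. Summing the recursion completes the proof. ∎

### 3.5 The Volume of Slow Initial Points

Let $g_t=(J(Z_t)-J^*-\varepsilon/2)_+$. The gradient vanishes at saddles, so it cannot control $g_t$ pointwise. It does control $g_t$ on average.

**Theorem 3.1.** *In cases (a) and (b), for all $t\ge t_1$,*

$$\int\psi\,g_t^2\,dx\le P\int\psi\,g_t\|f_t\|^2\,dx+e^P(1+\eta\kappa)^{-(t-t_1)}.$$

*Proof.* Take the $C^1$ map $\varphi=g_t^2\,\Pi_+\,p(\mathcal H(Z_t))f_t$. Since $\partial_tZ_t=V_t$, the product rule and Lemma 3.5 give

$$\operatorname{tr}(\partial_t\varphi)\ge\tfrac12g_t^2-Pg_t^2\|f_t\|-Pg_t\|f_t\|^2.$$

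The last term comes from differentiating $g_t^2$.

The left side of (12) integrates to zero. We have $\|\varphi\|\le Pg_t^2\|f_t\|\le P$ and $\operatorname{vol}\mathcal D\le e^P$. Lemma 3.7 therefore yields

$$\tfrac12\int\psi g_t^2\le P\int\psi\big(g_t^2\|f_t\|+g_t\|f_t\|^2\big)+e^P(1+\eta\kappa)^{-(t-t_1)}.$$

To finish, use $P\|f_t\|\le\frac14+P^2\|f_t\|^2$ and $g_t\le P$. ∎

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Let $X\in\mathbb R^{m\times n}$, $k\ge1$, $\lambda,\mu\ge0$ and $\varepsilon>0$. Let $\rho$ satisfy (6), and let $0<\eta\le\rho^{-c}$. Suppose that either*

*(a) $\lambda+\mu\ge1/\rho$ and $\mathcal I=\{Z:\|Z\|\le\rho\}$, or*

*(b) $\mathcal I=\{Z:\|Z\|\le\rho,\ \|W^TW-SS^T\|\le\rho^{-c}\}$.*

*Then gradient descent on (1) satisfies, for every $t\ge0$,*

$$\operatorname{vol}\{Z_0\in\mathcal I:\ J(Z_t)>J^*+\varepsilon\}\le\exp\big(\rho^c-\eta t/\rho^c\big).\tag{13}$$

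*The same bound holds for gradient flow, with $\eta t$ replaced by the elapsed time.*

*Proof.* For $c$ large, $\eta\le\zeta^8$ and $\psi=1$ on $\mathcal I$. The convexity of $y\mapsto y_+^2$ and Lemma 3.1 give

$$g_t^2-g_{t+1}^2\ge2g_{t+1}\big(J(Z_t)-J(Z_{t+1})\big)\ge\tfrac\eta4\,g_{t+1}\|f_{t+1}\|^2.$$

Let $F_t=\int\psi g_t^2$. By Theorem 3.1 at step $t+1$, there is $\alpha\le\kappa/2$ with $1/\alpha\le P$ such that

$$(1+\eta\alpha)F_{t+1}\le F_t+\eta\alpha\,e^P(1+\eta\kappa)^{-(t-t_1)}\qquad(t\ge t_1).$$

Multiply by $(1+\eta\alpha)^{t-t_1}$ and sum. Since $F_{t_1}\le e^P$ and $\alpha\le\kappa/2$, we obtain

$$F_t\le e^P(1+\eta\alpha)^{-(t-t_1)}.$$

The volume in (13) is at most $4F_t/\varepsilon^2$. Since $\eta t_1\le P$, this proves (13) for $t\ge t_1$ and $c$ large. For $t<t_1$, the right side of (13) exceeds $\operatorname{vol}\mathcal I$.

For gradient flow at time $\tau$, take $\eta=\tau/t$ and let $t\to\infty$. The iterates converge to the flow, and Fatou's lemma gives the bound. ∎

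A volume bound applies to every initial distribution with a bounded density.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $Z_0$ has density at most $e^b$ and lies in $\mathcal I$ with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$, we have $J(Z_t)\le J^*+\varepsilon$ for all*

$$t\ge\eta^{-1}\rho^c\big(\rho^c+b+\log(2/\delta)\big).$$

*Proof.* Multiply (13) by $e^b$, and use the monotonicity of $J(Z_t)$. ∎

For example, let $Z_0$ be any fixed $\bar Z$ plus independent $\mathcal N(0,s^2)$ entries. We may take $b=dk\,(\log(1/s))_+$. With probability at least $1-\delta/2$,

$$\|Z_0-\bar Z\|\le\ell:=s\big(\sqrt{dk}+\sqrt{2\log(2/\delta)}\big).$$

If $\lambda+\mu>0$, case (a) applies once $\rho$ also exceeds $\|\bar Z\|+\ell$ and $1/(\lambda+\mu)$. If $\lambda=\mu=0$, case (b) applies when $\bar Z\in\mathcal M_0$, $\rho\ge\|\bar Z\|+\ell$ and $2\ell\le\rho^{-c-1}$.

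Case (a) also yields near-optimal points of the unregularized loss. Evaluating (1) at a balanced truncated SVD shows that $J^*$ exceeds the unregularized minimum by at most $\lambda\sqrt k\|X\|$. So one may take $\lambda=0<\mu$, or an inverse-polynomially small weight decay.

Under a spectral gap, the dependence on $\varepsilon$ becomes logarithmic. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, padded with zeros.

**Corollary 3.2.** *Let $\rho\ge\max\{2,m,n,k,\|X\|,\lambda,\mu\}$. Suppose that $\lambda+\mu\ge1/\rho$ and $\sigma_k-\max\{\sigma_{k+1},\lambda\}\ge1/\rho$. There is an absolute constant $c$ such that, for $0<\eta\le\rho^{-c}$, every $\varepsilon\in(0,1)$ and every $t\ge0$,*

$$\operatorname{vol}\{\|Z_0\|\le\rho:\ J(Z_t)>J^*+\varepsilon\}\le\varepsilon^{-1}\exp\big(\rho^c-\eta t/\rho^c\big).$$

*Proof.* Order the $a_i$ decreasingly, so that $a_k-(a_{k+1})_+\ge1/\rho$. Let $u_i,v_i$ be the singular vectors of $X$. Let $Z_*\in\mathcal M_0$ have columns $\sqrt{a_i}\,(u_i;v_i)$ for $i\le k$. Applying (7) and (8) at $Z_*$ gives, for every $Z$,

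$$\hat J(Z)-\hat J(Z_*)\ge\tfrac18\Big(1-\frac{(a_{k+1})_+}{a_k}\Big)\|ZZ^T-Z_*Z_*^T\|^2.$$

Hence $\hat J^*=\hat J(Z_*)=J^*$. Let $\mathcal O$ be the orbit of $Z_*$ under right multiplication by orthogonal matrices. Lemma 5.4 of Tu et al. [2016] states that

$$\|ZZ^T-Z_*Z_*^T\|^2\ge2(\sqrt2-1)\,\sigma_k(Z_*)^2\operatorname{dist}(Z,\mathcal O)^2.$$

Therefore

$$\operatorname{dist}(Z,\mathcal O)^2\lesssim\hat J(Z)-J^*.\tag{14}$$

At a point of $\mathcal O$, differentiating the first equation of (5) gives $DC\circ Df=-\mathcal B\circ DC$. So $\ker DC$ and its orthogonal complement are both invariant under the self-adjoint map $Df$.

On $\ker DC$, which contains the tangent space of $\mathcal O$, the Hessians of $J$ and $\hat J$ agree. On the complement, every eigenvalue of $-Df$ is an eigenvalue of $\mathcal B$, and so is at least $2\lambda+2\mu a_k$. With (14), this shows that the Hessian of $J$ is at least $1/P$ on the normal space of $\mathcal O$. By Taylor's theorem,

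$$J-J^*\le P\|f\|^2\tag{15}$$

within an inverse-polynomial distance of $\mathcal O$.

Apply Theorem 3.2(a) and Lemma 3.2 at step $\lfloor t/2\rfloor$, with a sufficiently high power $\rho'$ of $\rho$ in place of $\rho$ and with accuracy $1/\rho'$. Suppose $\eta t\ge P$. Outside the exceptional set, all later iterates have $J-J^*\le1/\rho'$ and $\|C\|\le1/\rho'$. By (2) and (14), they satisfy (15). Each further step then multiplies $J-J^*$ by at most $1-\eta/P$.

This proves the bound when $\eta t\ge P(1+\log(1/\varepsilon))$. For smaller $t$ and $c$ large, the bound exceeds the volume of the ball. ∎

## 4 Conclusion

Uniform negative curvature on $\mathcal M_0$ does lead to polynomial-time escape in MF, and this property survives an inverse-polynomial step size and imbalance. The additional ingredient is identity (10). It produces directions that detect every sufficiently suboptimal saddle and along which the law of the iterates stays smooth. The randomness of the initial point therefore remains available at each saddle. Weight decay or a balancing penalty brings every trajectory from the ball into the region where this argument applies.

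For $\lambda=\mu=0$ and a large initial imbalance, the terms containing $C$ in Lemma 3.4 are not small. We have not obtained a polynomial bound in that case.
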